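\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\id}{\operatorname{id}}
\renewcommand{\emptyset}{\varnothing}

\title[Ergodic decomposition of zero-sum games]{Ergodic decomposition of zero-sum games with finitely many states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ergodic equation of a zero-sum game with finitely many states is known to be solvable for all state-dependent perturbations of the payments exactly when the two players have no disjoint dominions. We treat the games that fail this condition. Every maximal chain in the Galois lattice of dominions divides the states into blocks such that, whatever the perturbation, the equation is solvable with one constant per block. This holds for arbitrary action spaces; a Markov chain has one block per final class. For bounded payments, we show that the topological degree of the Shapley equation with a discount factor slightly above one is the M\"obius number of the same lattice. For games with perfect information and finite action spaces, we describe the solution sets. The normalized harmonic vectors collapse onto a copy of the order complex of the lattice, and the solution sets of ergodic games are, modulo constants and up to piecewise linear homeomorphism, exactly the collapsible polyhedra. For the same class of games we settle a question of Akian, Gaubert and Hochart: the existence of a harmonic vector with prescribed ordering is decidable in polynomial time for any fixed number of levels, and is NP-complete in general.
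\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

The long run behavior of a Markov chain on $S=\{1,\dots,n\}$ is governed by its final classes. We start from the following classical facts, see~\cite{KS,BP}. Here $\unit_K$ is the indicator vector of $K\subset S$, and $\unit=\unit_S$.

\begin{theorem}\label{th-markov}
Let $P$ be a stochastic matrix with final classes $C_1,\dots,C_\ell$.
\begin{enumerate}
\item For every $g\in\R^n$, there are $u\in\R^n$ and $\lambda_1,\dots,\lambda_\ell\in\R$ such that $g+Pu=u+\sum_k\lambda_k\unit_{C_k}$.
\item The eigenvalue $1$ has algebraic multiplicity $\ell$. Thus $\det(\id-\beta P)$ has sign $(-1)^\ell$ for $\beta$ slightly greater than $1$.
\item For every $t\in\R^\ell$, exactly one solution of $Pw=w$ equals $t_k$ on each $C_k$. The solutions with minimum $0$ and maximum $1$ form a sphere of dimension $\ell-2$.
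\item If $\ell=1$, the solution $u$ of $g+Pu=\lambda\unit+u$ is unique up to an additive constant.
\end{enumerate}
\end{theorem}

Our purpose is to find out what these statements become for a zero-sum game. The affine map $x\mapsto g+Px$ is then replaced by a \emph{Shapley operator}
\begin{equation}\label{e-shapley}
[T(x)]_i=\inf_{a\in A_i}\sup_{b\in B_i}\,(r_i^{ab}+P_i^{ab}x),\qquad i\in S,
\end{equation}
where $A_i$ and $B_i$ are the action spaces of players \MIN\ and \MAX, $r$ is the payment and $P$ is the transition probability. Whenever the \emph{ergodic equation}
\begin{equation}\label{e-ergodic}
T(u)=\lambda\unit+u
\end{equation}
has a solution, the mean payoff $\lim_k T^k(0)/k$ exists and equals $\lambda\unit$.

The two-player form of the condition $\ell=1$ was found by Akian, Gaubert and Hochart~\cite{AGH15}, building on a theorem of Gaubert and Gunawardena~\cite{GG04}; see~\cite{GL89} for deterministic games. For bounded payments, they proved that~\eqref{e-ergodic} is solvable for all the operators $g+T$ if and only if a certain Galois connection has no proper closed set. This connection pairs the \emph{dominions} of the two players, that is, the sets in which a player can confine the state. The criterion was extended to unbounded payments in~\cite{AGH20}, and further criteria were given by Hochart~\cite{Hoc19} and Lins~\cite{Lins}. All these results concern solutions with a single constant $\lambda$.

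Less is known when the criterion fails. One-player problems can be decomposed into communicating classes~\cite{RV91}. For two players, invariant half-lines~\cite{Koh80} and canonical forms~\cite{BEGM} sort the states by their mean payoff. Such a partition changes with the payments, and it is not always available, since the mean payoff may fail to exist when the action spaces are compact~\cite{Vig13}. The digraph of transitions is of little help, because a game may be strongly connected without being ergodic.

A second question, named in~\cite{AGH15} as a motivation for that work, is the structure of the solution set of~\eqref{e-ergodic}. With one player, this set is isometric to a convex set~\cite{SF78,AG03}. With two players, the closest work is that of Akian, Gaubert and Vannucci~\cite{AGV}. They characterize fixed point sets of Shapley operators as the closed sets that are stable under the addition of constants and are lattices in the induced order. For deterministic games with finite action spaces, they describe these sets locally by fans attached to lattices of Boolean vectors. We determine which topological types occur, and what remains of the fan when the transitions are random.

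\subsection{Description of the main results}

In~\cite{AGH15}, ergodicity is read off from whether the lattice $L$ of closed sets of the Galois connection is trivial. We show that the whole lattice takes over the role of the final classes. The results are collected in Theorem~\ref{th-summary}.

The central one is proved in Section~\ref{sec-decomp}. Let $\emptyset=J_0\subsetneq\dots\subsetneq J_\ell=S$ be any maximal chain of $L$. Then, for every $g\in\R^n$, the system
\[
g_i+[T(u)]_i=\lambda_k+u_i,\qquad i\in J_k\setminus J_{k-1},\quad 1\le k\le\ell,
\]
has a solution $(\lambda_1,\dots,\lambda_\ell,u)$. We only assume that $T$ is order-preserving and commutes with the addition of constants. The existence theorems of~\cite{AGH15,AGH20} are the case $\ell=1$. For bounded payments, compact action spaces and separately continuous transitions, the blocks are determined by the chain, and the available chains by the support of $P$.

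In Section~\ref{sec-index} we assume bounded payments and extend point~(2) of Theorem~\ref{th-markov}. For $\beta$ slightly greater than $1$, the degree of the equation $u=T(\beta u)$ is the M\"obius number of $L$. Unlike the sign of a determinant, this number can vanish or exceed $1$.

Sections~\ref{sec-structure} and~\ref{sec-algo} mainly concern \emph{finite games}, meaning operators~\eqref{e-shapley} with finite action spaces. The sphere of point~(3) becomes a polyhedron that collapses onto the order complex of $L$. The single point of~(4) becomes a collapsible polyhedron, and every collapsible polyhedron occurs. We then answer the complexity question with which~\cite{AGH15} ends. Section~\ref{sec-example} works out an example.

\section{Zero-sum games and their Galois lattice}

\subsection{Basic definitions}

By a \emph{Shapley operator} we mean any order-preserving map $T:\R^n\to\R^n$ such that $T(x+t)=T(x)+t$ for $t\in\R$, where $x+t$ stands for $x+t\unit$. This includes~\eqref{e-shapley}, when it is finite valued, and the operators of games with simultaneous moves. Such a map is nonexpansive in the sup-norm $\|\cdot\|$. We write $\min_Kx$ and $\max_Kx$ for the extreme entries of $x$ on $K$, and $\vee,\wedge$ for the entrywise maximum and minimum.

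A Shapley operator $F$ is \emph{payment-free} if $F(tx)=tF(x)$ for $t\ge0$. Its fixed points are called \emph{harmonic vectors}. If the payment $r$ in~\eqref{e-shapley} is bounded, then replacing $r$ by $0$ gives a payment-free operator $F$, the recession function of $T$, and
\begin{equation}\label{e-bounded}
\|T(x)-F(x)\|\le\|r\|\qquad\text{for all }x\in\R^n.
\end{equation}

\subsection{Dominions}

Nonempty sets $J,I\subset S$ are \emph{dominions} of \MAX\ and of \MIN, respectively, if for some $\kappa\ge0$ and all $x\in\R^n$,
\begin{equation}\label{e-dominion}
\min\nolimits_J T(x)\ge\min\nolimits_J x-\kappa,\qquad
\max\nolimits_I T(x)\le\max\nolimits_I x+\kappa.
\end{equation}
This is a restatement of the definition in~\cite{AGH20}. As $S$ is finite, we fix one constant $\kappa$ valid for all dominions. Let $\F^+$ and $\F^-$ be the families of dominions of \MAX\ and \MIN, with the empty set added. Both contain $S$ and are closed under union.

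Two operators at bounded distance have the same dominions. For a payment-free operator $F$, scaling shows that $\kappa=0$ is valid. The conditions~\eqref{e-dominion} then reduce to $F(\unit_J)\ge\unit_J$ and $F(\unit_{S\setminus I})\le\unit_{S\setminus I}$, which are those of~\cite{AGH15}. By~\eqref{e-bounded}, a game with bounded payments has the dominions of its recession function, with $\kappa=\|r\|$. If moreover the action spaces are compact and $P$ is separately continuous, the dominions depend only on the support of $P$~\cite[Section~5]{AGH15}.

The next lemma is a form of the boundedness argument of~\cite{GG04,AGH20}.

\begin{lemma}\label{lem-cluster}
Let $(u^s)$ be a sequence such that $T(u^s)-u^s$ is bounded. Pass to a subsequence along which $u^s-\max u^s$ and $u^s-\min u^s$ converge in $[-\infty,+\infty]^n$. Let $J$ and $I$ be the sets of states at which the first and the second limit, respectively, are finite. Then $J$ is a dominion of \MAX\ and $I$ is a dominion of \MIN.
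\end{lemma}

\begin{proof}
Let $p$ be the first limit, and let $M$ bound $\|T(u^s)-u^s\|$. The set $J$ is nonempty since $\max p=0$. Take $x$ with $\min_Jx=0$. For $s$ large we have $x\ge u^s-\max u^s$, because the right-hand side is nonpositive and tends to $-\infty$ outside $J$. Hence $T(x)\ge u^s-\max u^s-M$, and in the limit $\min_JT(x)\ge\min_Jp-M$. This proves~\eqref{e-dominion} for $J$. The proof for $I$ is dual.
\end{proof}

Taking $u^s=sw$, we recover an observation of~\cite{AGH15}: if $w$ is harmonic, then $\arg\max w\in\F^+$ and $\arg\min w\in\F^-$.

\subsection{The Galois lattice}

For $K\subset S$, let $\Phi(K)$ be the largest member of $\F^+$ disjoint from $K$, and let $\Phi^\star(K)$ be the largest member of $\F^-$ disjoint from $K$. Restricted to $\F^-$ and $\F^+$, these maps form the Galois connection of~\cite[Section~4]{AGH15}. The \emph{Galois lattice} of $T$ is
\[
L=\{\Phi(I)\mid I\in\F^-\},
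\]
ordered by inclusion. It contains $\emptyset$ and $S$. For $J\in\F^+$, the set $\bar J=\Phi(\Phi^\star(J))$ is the least element of $L$ containing $J$. We call $T$ \emph{ergodic} if $L=\{\emptyset,S\}$, that is, if every dominion of \MAX\ meets every dominion of \MIN.

The \emph{M\"obius number} of $L$ is $\mu(L)=\mu(\emptyset,S)$, where $\mu(\emptyset,\cdot)$ is the unique function on $L$ such that
\begin{equation}\label{e-mobius}
\sum_{K'\in L,\;K'\subset K}\mu(\emptyset,K')=
\begin{cases}1&\text{if }K=\emptyset,\\0&\text{if }K\in L\setminus\{\emptyset\}.\end{cases}
\end{equation}

\section{The ergodic equation is solvable with one constant per class}\label{sec-decomp}

In this section $T$ is an arbitrary Shapley operator.

\subsection{Classes of a maximal chain}

Fix a chain
\[
\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_\ell=S
\]
of $L$ that is \emph{maximal}, in the sense that no element of $L$ can be inserted in it. Put $I_k=\Phi^\star(J_k)$. Then $\Phi(I_k)=J_k$, so that $S=I_0\supsetneq\dots\supsetneq I_\ell=\emptyset$. We define the \emph{classes} and the \emph{blocks} of the chain by
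\[
C_k=J_k\cap I_{k-1},\qquad S_k=J_k\setminus J_{k-1},\qquad 1\le k\le\ell.
\]
The blocks partition $S$, and $C_k\subset S_k$. Informally, from $C_k$ player \MAX\ can keep the state out of the later blocks, while \MIN\ can keep it out of the earlier ones.

A dominion $J$ of \MAX\ has \emph{rank} $k$ if $J\subset J_k$ and $J\not\subset J_{k-1}$. A dominion $I$ of \MIN\ has rank $k$ if $I\subset I_{k-1}$ and $I\not\subset I_k$. Every dominion has exactly one rank, and $J_k$ and $I_{k-1}$ have rank $k$. Maximality of the chain gives an ergodicity condition within each rank.

\begin{lemma}\label{lem-rank}
If $J\in\F^+$ and $I\in\F^-$ both have rank $k$, then $\emptyset\ne I\cap J\subset C_k$. In particular, the classes are nonempty.
\end{lemma}

\begin{proof}
The inclusion is clear. Suppose that $I\cap J=\emptyset$. The set $I\subset I_{k-1}$ is disjoint from $J_{k-1}$, and $I_k$ is disjoint from $J_k\supset J\cup J_{k-1}$. Thus $I\cup I_k$ is disjoint from $J\cup J_{k-1}$. The element $K=\Phi(I\cup I_k)$ of $L$ therefore satisfies
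\[
J_{k-1}\subsetneq J\cup J_{k-1}\subset K\subset\Phi(I_k)=J_k.
\]
By maximality, $K=J_k$. So $I$ is disjoint from $J_k$, which gives $I\subset I_k$, a contradiction.
\end{proof}

\subsection{The decomposition theorem}

\begin{theorem}\label{th-decomp}
Let $T$ be a Shapley operator, and let $C_1,\dots,C_\ell$ be the classes of a maximal chain of its Galois lattice. Let $e_1,\dots,e_\ell\in\R^n$ be any vectors such that $e_k$ equals $1$ on $C_k$ and $0$ on the other classes. Then there exist $u\in\R^n$ and $\lambda_1,\dots,\lambda_\ell\in[-\kappa,\kappa]$ such that
\[
T(u)=u+\sum_{k=1}^\ell\lambda_ke_k.
\]
\end{theorem}

The proof makes the constants $\lambda_k$ bounded functions of $u$ that push back whenever $u$ is large, in the manner of the resonance conditions of Landesman and Lazer~\cite{LL70}. Lemma~\ref{lem-rank} is what allows a single function to act on all dominions of a given rank.

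\begin{proof}
Let $\phi_k(x)$ be the maximum of $\min_Jx$ over the dominions $J$ of \MAX\ of rank $k$. By Lemma~\ref{lem-rank},
\begin{equation}\label{e-between}
\min\nolimits_Jx\le\phi_k(x)\le\max\nolimits_Ix
\end{equation}
for all $J\in\F^+$ and $I\in\F^-$ of rank $k$. Define
\[
\sigma(x)=\sum_{k=1}^\ell\max\big(-\kappa,\min(\kappa,\phi_k(x))\big)\,e_k.
\]
This map is continuous and bounded. It suffices to solve $T(u)=u+\sigma(u)$.

Let $M=\|T(0)\|+\sup_x\|\sigma(x)\|$ and $\varepsilon_s=1/s$. The map $x\mapsto(T(x)-\sigma(x))/(1+\varepsilon_s)$ sends the ball $\|x\|\le M/\varepsilon_s$ into itself. Brouwer's theorem gives a point $u^s$ of this ball with
\begin{equation}\label{e-approx}
T(u^s)-u^s=\varepsilon_su^s+\sigma(u^s).
\end{equation}
If $(u^s)$ is bounded, any of its accumulation points is a solution. Otherwise, along a subsequence, $\max u^s\to+\infty$ or $\min u^s\to-\infty$. Since $\|T(u^s)-u^s\|\le2M$, a further subsequence provides dominions $J$ and $I$ as in Lemma~\ref{lem-cluster}.

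Suppose that $\max u^s\to+\infty$, and let $k$ be the rank of $J$. Then $\min_Ju^s\to+\infty$, so~\eqref{e-between} shows that $\sigma(u^s)=\kappa$ on $C_k$ for $s$ large. Let $j$ maximize $u^s$ over $I_{k-1}$. The set $I_{k-1}$ meets $J$ by Lemma~\ref{lem-rank}, and for $s$ large the entries of $u^s$ in $J$ exceed those outside $J$. Hence $j\in J\cap I_{k-1}\subset C_k$ and $u^s_j>0$. Equation~\eqref{e-approx} now gives
\[
[T(u^s)]_j-u^s_j=\varepsilon_su^s_j+\kappa>\kappa.
\]
But $I_{k-1}$ is a dominion of \MIN, so $[T(u^s)]_j\le\max_{I_{k-1}}u^s+\kappa=u^s_j+\kappa$. This is a contradiction.

Suppose that $\min u^s\to-\infty$, and let $k$ be the rank of $I$. The second inequality of~\eqref{e-between} shows that $\sigma(u^s)=-\kappa$ on $C_k$ for $s$ large. Let $j$ minimize $u^s$ over $J_k$. Since $J_k$ meets $I$, for $s$ large we have $j\in I\cap J_k\subset C_k$ and $u^s_j<0$. Then~\eqref{e-approx} gives $[T(u^s)]_j<u^s_j-\kappa$, contradicting the fact that $J_k$ is a dominion of \MAX.
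\end{proof}

\begin{corollary}\label{cor-blocks}
Let $S_1,\dots,S_\ell$ be the blocks of a maximal chain of the Galois lattice of $T$. Let $T'$ be any Shapley operator at bounded distance from $T$, for instance $T'=g+T$. Then there are $u\in\R^n$ and $\lambda_1,\dots,\lambda_\ell\in\R$ such that
\[
[T'(u)]_i=\lambda_k+u_i,\qquad i\in S_k,\quad1\le k\le\ell.
\]
After $\lambda_k$ is subtracted from the payments in $S_k$, the finite horizon values are bounded, and so the mean payoff exists and is zero in every state.
\end{corollary}

\begin{proof}
The operators $T$ and $T'$ have the same dominions. Apply Theorem~\ref{th-decomp} to $T'$ with $e_k=\unit_{S_k}$. The operator $T'-\sum_k\lambda_k\unit_{S_k}$ is nonexpansive and has a fixed point, so its orbits are bounded.
\end{proof}

\begin{remark}\label{rem-markov}
For $T(x)=g+Px$, the dominions of either player are the nonempty sets that the chain cannot leave. The lattice $L$ is the Boolean lattice of sets of final classes, so $\ell$ is the number of final classes and $\mu(L)=(-1)^\ell$. Each $C_k$ consists of the states from which only the $k$th final class is accessible. With absorption probabilities as the vectors $e_k$, Theorem~\ref{th-decomp} is the multichain Poisson equation.

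For $T=\log\circ A\circ\exp$, where $A$ is a nonnegative matrix without zero rows, each class contains exactly one strongly connected component of $A$ that carries a circuit. Thus a maximal chain serves as a Frobenius normal form for order-preserving homogeneous maps of the positive cone.
\end{remark}

\section{The multiplicity of the eigenvalue one is a M\"obius number}\label{sec-index}

For $\beta<1$ the map $\id-\beta F$ is a homeomorphism of degree $1$. In the linear case, the degree for $\beta$ just above $1$ records the parity of the multiplicity of the eigenvalue $1$. We compute this degree for games. Armstrong~\cite{Arm09} used a degree argument just above the principal eigenvalues of uniformly elliptic Isaacs operators, a situation that corresponds to the ergodic case. We refer to~\cite{FG95} for the Brouwer degree.

\begin{theorem}\label{th-index}
Let $F$ be a payment-free Shapley operator with Galois lattice $L$. There is $\beta_0>1$ such that, for $1<\beta<\beta_0$, the map $\id-\beta F$ vanishes only at the origin and has degree $\mu(L)$.
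\end{theorem}

\begin{proof}
Let $\Psi_\beta(x)$ be the vector $\beta F(x)$ with its entries truncated to $[-1,1]$. Put $U=(-2,2)^n$, and attach to the dominions $J$ of \MAX\ and $I$ of \MIN\ the open boxes
\[
U_J^+=\{x\in U\mid\min\nolimits_Jx>1/2\},\qquad
U_I^-=\{x\in U\mid\max\nolimits_Ix<-1/2\}.
\]
Let $V$ be the union of all these boxes.

We first claim that, for $\beta$ close to $1$, every fixed point of $\Psi_\beta$ of norm $1$ lies in $V$. If not, letting $\beta\to1$ yields a harmonic vector $w\notin V$ with $\|w\|=1$. But $w\in U^+_{\arg\max w}$ if $\max w=1$, and $w\in U^-_{\arg\min w}$ if $\min w=-1$. This proves the claim and defines $\beta_0$. Fix $\beta\in(1,\beta_0)$.

Suppose that $x=\beta F(x)$ with $x\ne0$. We may assume that $\|x\|=1$, so $x\in V$. If $x\in U_J^+$, then $\min_Jx=\beta\min_JF(x)\ge\beta\min_Jx$, which is impossible as $\min_Jx>0$. The case $x\in U_I^-$ is dual. This proves the first assertion. A fixed point of $\Psi_\beta$ of norm less than $1$ solves $x=\beta F(x)$. Hence the fixed points of $\Psi_\beta$ lie in $\{0\}\cup V$.

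Let $\mathcal I$ and $\mathcal J$ be families, possibly empty, of dominions of \MIN\ and \MAX. The open box
\[
O=U\cap\bigcap_{I\in\mathcal I}U_I^-\cap\bigcap_{J\in\mathcal J}U_J^+
\]
is nonempty exactly when $\bigcup\mathcal I$ and $\bigcup\mathcal J$ are disjoint. In that case, \eqref{e-dominion} with $\kappa=0$ shows that $\Psi_\beta$ maps the closure of $O$ into $O$. So $\id-\Psi_\beta$ has no zero on the boundary of $O$, and has degree $1$ on $O$.

Near the origin, $\Psi_\beta=\beta F$. The degree $d$ of $\id-\beta F$ is therefore the degree of $\id-\Psi_\beta$ on $U$ minus its degree on $V$. Additivity of the degree and inclusion--exclusion give
\[
d=\sum_{(\bigcup\mathcal I)\cap(\bigcup\mathcal J)=\emptyset}(-1)^{|\mathcal I|+|\mathcal J|}.
\]
We evaluate this sum as in Rota's crosscut theorem~\cite{Rota}. For fixed $\mathcal J$, the sum of $(-1)^{|\mathcal I|}$ is $1$ if no dominion of \MIN\ is disjoint from $\bigcup\mathcal J$, and $0$ otherwise. The first case means that $\overline{\bigcup\mathcal J}=S$. Thus $d=f(S)$, where
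\[
f(K)=\sum_{\overline{\bigcup\mathcal J}=K}(-1)^{|\mathcal J|},\qquad K\in L.
\]
The sum of $f(K')$ over the elements $K'\subset K$ of $L$ is the sum of $(-1)^{|\mathcal J|}$ over all families of dominions of \MAX\ contained in $K$. It equals $1$ if $K=\emptyset$, and $0$ otherwise. By~\eqref{e-mobius}, $f=\mu(\emptyset,\cdot)$.
\end{proof}

\begin{corollary}\label{cor-discount}
Let $T$ be the operator of a game with bounded payments, let $\beta_0$ be associated with its recession function, and let $1<\beta<\beta_0$. If $\mu(L)\ne0$, the equation $u=g+T(\beta u)$ has a solution for every $g\in\R^n$, and at least $|\mu(L)|$ solutions for almost every $g$.
\end{corollary}

\begin{proof}
By homogeneity, $\|x-\beta F(x)\|\ge\delta\|x\|$ for some $\delta>0$. By~\eqref{e-bounded}, the map $x\mapsto x-T(\beta x)$ is at bounded distance from $\id-\beta F$. Its degree at $g$ on a large ball is thus $\mu(L)$. Since the map is Lipschitz, for almost every $g$ this degree is the sum of the signs of the Jacobian over the preimages of $g$.
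\end{proof}

Kohlberg~\cite{Koh80} proved that the operator of a finite game has an invariant half-line, which describes the values as time tends to $+\infty$. The M\"obius number gives a condition for the same property in reversed time.

\begin{corollary}\label{cor-backward}
Let $T$ be the operator of a finite game with $\mu(L)\ne0$. There are $v,\eta\in\R^n$ such that $T(v-t\eta)=v-(t-1)\eta$ for all large $t$. In particular, the recursion $v^{k+1}=T(v^k)$ has a solution indexed by all $k\in\mathbb Z$.
\end{corollary}

\begin{proof}
Choose solutions $u_\beta=T(\beta u_\beta)$. Along a sequence $\beta\downarrow1$, the same affine piece $x\mapsto r'+P'x$ of $T$ is active at $\beta u_\beta$, so $u_\beta=(\id-\beta P')^{-1}r'$. The resolvent of a stochastic matrix has a simple pole at $1$. With $t=1/(\beta-1)$, we get $\beta u_\beta=v-t\eta+o(1)$ for some $v$ and $\eta$, and hence $u_\beta=v-(t-1)\eta+o(1)$. The required identity thus holds up to $o(1)$ along a sequence $t\to\infty$. Both of its sides are affine in $t$ for $t$ large, so it holds exactly.
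\end{proof}

Some hypothesis is needed here. For $T(x)=(x_1,\,1+\max(x_1,x_2))$ we have $L=\{\emptyset,\{2\},S\}$ and $\mu(L)=0$. On the image of $T^k$ the difference $x_2-x_1$ is at least $k$, so the recursion has no solution indexed by $\mathbb Z$.

\section{Structure of the solution sets}\label{sec-structure}

\subsection{A collapsing lemma}

Let $T$ be a Shapley operator whose fixed point set $\E$ is nonempty. If $x\le T(x)$, the iterates $T^k(x)$ increase to a limit $T^\omega(x)$, the least fixed point above $x$. Dually, if $x\ge T(x)$, they decrease to the greatest fixed point below $x$. The map $T^\omega$ is order-preserving and nonexpansive, and commutes with the addition of constants. The set $\E$ is a lattice, as in~\cite{AGV}, with operations
\[
u\sqcup v=T^\omega(u\vee v),\qquad u\sqcap v=T^\omega(u\wedge v).
\]

For a finite game, $\E$ and the graphs of these maps are defined by first order formulas in linear inequalities. By Fourier--Motzkin elimination they are finite Boolean combinations of half-spaces. Being continuous, the maps are piecewise linear (PL).

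A compact polyhedron \emph{collapses} onto a subpolyhedron if, in some triangulation, the latter is reached by repeatedly deleting a maximal simplex together with a facet that lies in no other simplex. It is \emph{collapsible} if it collapses onto a point. This is stronger than being contractible, as the dunce hat shows. We use the following criterion.

\begin{theorem}[{Gorelov~\cite[Theorem~1]{Gor}}]\label{th-gorelov}
A compact polyhedron $X$ collapses onto a subpolyhedron $Y$ if and only if there is a PL strong deformation retraction $(h_s)_{s\in[0,1]}$ of $X$ onto $Y$ such that $h_s\circ h_t=h_{\max(s,t)}$.
\end{theorem}

Deformations of this kind were introduced by Isbell~\cite{Isb64} for injective metric spaces. Here the lattice operations provide them.

\begin{lemma}\label{lem-collapse}
Let $T$ be the operator of a finite game, let $X\subset\E$ be a nonempty compact polyhedron, and let $a:X\to X$ be a PL map with $a(u)\ge u$. Put $H_t(u)=u\sqcup(a(u)-t)$. If $H_t(u)\in X$ and $a(H_t(u))=a(u)$ for all $u\in X$ and $t\ge0$, then $X$ collapses onto $a(X)$. The same holds with $a(u)\le u$ and $H_t(u)=u\sqcap(a(u)+t)$.
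\end{lemma}

\begin{proof}
We have
\[
H_s(H_t(u))=u\sqcup(a(u)-t)\sqcup(a(u)-s)=H_{\min(s,t)}(u).
\]
Since $H_0=a$, every $H_t$ fixes the points of $a(X)$. Moreover $H_D=\id$ for $D=\max_{u\in X}\|a(u)-u\|$. Apply Theorem~\ref{th-gorelov} to $h_s=H_{(1-s)D}$. The second case is dual.
\end{proof}

In both cases $H_t(u)$ is a fixed point lying between $u$ and $a(u)$.

\subsection{Harmonic vectors}

Let $F$ be payment-free, with Galois lattice $L$ and set of harmonic vectors $\W$. By~\cite[Section~3]{AGH15}, $\W$ is the set of mean payoff vectors that can be realized by varying the payments. Put
\begin{gather*}
\C=\{x\in\R^n\mid\{i\mid x_i\ge t\}\in L\text{ for all }t\in\R\},\\
\Delta=\{x\in\C\mid\min x=0,\ \max x=1\},\qquad
\W^\circ=\{w\in\W\mid\min w=0,\ \max w=1\}.
\end{gather*}
The set $\Delta$ is the union of the simplices spanned by the indicator vectors of the chains of $L\setminus\{\emptyset,S\}$. It is the \emph{order complex} of $L$, and its reduced Euler characteristic is $\mu(L)$, see~\cite{Rota}. Fans of the form $\C$ appear in~\cite{AGV} in the deterministic case. Define payment-free operators
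\[
[\lQ x]_i=\max_{i\in J\in\F^+}\min\nolimits_Jx,\qquad
[\uQ x]_i=\min_{i\in I\in\F^-}\max\nolimits_Ix,\qquad Q=\lQ\circ\uQ.
\]

\begin{proposition}\label{prop-fan}
Let $F$ be a payment-free Shapley operator. Then $F^\omega$ embeds $\C$ isometrically in $\W$, with left inverse $Q$. If $C_1,\dots,C_\ell$ are the classes of a maximal chain and $t_1\ge\dots\ge t_\ell$, some harmonic vector equals $t_k$ on each $C_k$.
\end{proposition}

\begin{proof}
The set $\{\lQ x\ge t\}$ is the largest member of $\F^+$ inside $\{x\ge t\}$, and $\{\uQ x<t\}$ is the largest member of $\F^-$ inside $\{x<t\}$. Hence $\lQ$ and $\uQ$ are idempotent, $\lQ x\le x\le\uQ x$, and $\{Qx\ge t\}=\Phi(\Phi^\star(\{x\ge t\}))$. So $Q$ maps $\R^n$ into $\C$, and $Qc=\lQ c=c$ for $c\in\C$.

By~\eqref{e-dominion} with $\kappa=0$, we have $\lQ x\le F(x)\le\uQ x$ for all $x$. In particular, $\lQ x\le F(\lQ x)$ and $F(\uQ x)\le\uQ x$. For $c\in\C$, it follows that $F^\omega(c)$ exists and
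\begin{equation}\label{e-sandwich}
c\le F^\omega(c)\le\uQ c.
\end{equation}
Applying $\uQ$ gives $\uQ F^\omega(c)=\uQ c$, and so $QF^\omega(c)=c$. As $Q$ and $F^\omega$ are nonexpansive, $F^\omega$ is isometric on $\C$.

For the last assertion, take $c=\sum_kt_k\unit_{S_k}\in\C$. On $C_k$ we have $c=t_k$ and $\uQ c\le\max_{I_{k-1}}c=t_k$. We conclude by~\eqref{e-sandwich}.
\end{proof}

\begin{theorem}\label{th-harmonic}
Let $F$ be the payment-free operator of a finite game that is not ergodic. Then $\W^\circ$ collapses onto $F^\omega(\Delta)$, which is PL homeomorphic to $\Delta$. In particular, the simple homotopy type of $\W^\circ$ depends only on the support of the transition probability, and its reduced Euler characteristic is $\mu(L)$.
\end{theorem}

\begin{proof}
Consider the order-preserving PL self-maps $a_1=F^\omega\circ\lQ$ and $a_2=F^\omega\circ Q$ of $\W$. Let $w\in\W^\circ$. Since $\arg\max w$ and $\arg\min w$ are dominions, $\max\lQ w=1$ and $\min\uQ w=0$. As both vectors lie in $[0,1]^n$, every vector between $\lQ w$ and $\uQ w$ has minimum $0$ and maximum $1$.

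We have $\lQ w\le a_1(w)\le w$. A harmonic vector $v$ between $a_1(w)$ and $w$ thus lies in $\W^\circ$ and satisfies $\lQ v=\lQ w$, whence $a_1(v)=a_1(w)$. By Lemma~\ref{lem-collapse}, $\W^\circ$ collapses onto
\[
X=a_1(\W^\circ)=\{w\in\W^\circ\mid a_1(w)=w\}.
\]

Now let $w\in X$. Since $\lQ w\le Qw\le\uQ w$, we get $w=a_1(w)\le a_2(w)\le\uQ w$. A harmonic vector $v$ between $w$ and $a_2(w)$ thus lies in $\W^\circ$ and satisfies $\uQ v=\uQ w$, whence $a_2(v)=a_2(w)$. To apply Lemma~\ref{lem-collapse} again, it remains to see that $w\sqcup(a_2(w)-t)$ is fixed by $a_1$.

For $c\in\C$, we have $\lQ F^\omega(c)\ge c$, so $a_1(F^\omega(c))\ge F^\omega(c)$. Equality holds because $a_1\le\id$ on $\W$. Hence $a_1$ fixes $a_2(w)-t$. Moreover, if $a_1$ fixes $v$ and $v'$, then $a_1(v\sqcup v')$ is a harmonic upper bound of $v$ and $v'$ lying below $v\sqcup v'$, so it equals $v\sqcup v'$. Therefore $X$ collapses onto $a_2(X)$.

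Finally, $Q(X)\subset\Delta$ by the first paragraph. Conversely, let $c\in\Delta$ and $w=F^\omega(c)$. Then $c\le w\le\unit$, and $Qw=c$ forces $\min w=0$. Thus $w\in X$ and $a_2(w)=w$. So $a_2(X)=F^\omega(\Delta)$.
\end{proof}

\subsection{Solution sets of ergodic games}

The constant $\lambda$ in~\eqref{e-ergodic} is unique, since it is the mean payoff. We call \emph{bias space} the set of solutions $u$, taken modulo additive constants.

\begin{theorem}\label{th-bias}
The bias space of an ergodic finite game is a collapsible compact polyhedron. Conversely, every collapsible compact polyhedron is PL homeomorphic to the bias space of an ergodic finite game, which can be chosen deterministic.
\end{theorem}

\begin{proof}
By Theorem~\ref{th-decomp} with $\ell=1$, there is a solution $(\lambda,u^0)$, and we may assume that $\lambda=0$. The bias space is PL homeomorphic to $X=\{u\in\E\mid\max(u-u^0)=0\}$. If $X$ were unbounded, Lemma~\ref{lem-cluster} would give two disjoint dominions. So $X$ is a compact polyhedron. Every fixed point between $u\in X$ and $u^0$ belongs to $X$. Lemma~\ref{lem-collapse}, applied to the constant map $a=u^0$, shows that $X$ is collapsible.

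For the converse we use three known results. A collapsible polyhedron has a subdivision that is a median cube complex~\cite{vdV98}. Median cube complexes are CAT(0)~\cite{Che00}. A finite CAT(0) cube complex is isomorphic to a complex
\[
Y=\left\{x\in[0,1]^E\;\middle|\;
\begin{array}{l}x_p=0\text{ whenever }q<p\text{ and }x_q<1,\\
x_px_q=0\text{ whenever }\{p,q\}\in N\end{array}\right\},
\]
where $(E,<)$ is a finite poset and $N$ is a set of pairs of its elements~\cite{AOS12}. It is enough to realize $Y$.

Take $E\cup\{0\}$ as state space, and consider the inequalities
\begin{align}
u_0&\le u_p&&(p\in E),\label{e-c1}\\
u_p&\le1+\max\big(u_0,\max\nolimits_{q<p}u_q\big)&&(p\in E),\label{e-c2}\\
u_q&\le\max(u_0,u_p-1)&&(q<p),\label{e-c3}\\
u_0&\le\max(u_p,u_q)-1&&(\{p,q\}\in N).\label{e-c4}
\end{align}
Let $[T(u)]_i$ be the minimum of $u_i$ and of the right-hand sides of the inequalities having $u_i$ on the left. Then $T$ is the operator of a deterministic finite game, and its fixed points are the solutions of~\eqref{e-c1}--\eqref{e-c4}. A harmonic vector of its recession function satisfies~\eqref{e-c1}, and~\eqref{e-c2} without the term $1$. It is constant, by induction along the order of $E$. By Proposition~\ref{prop-fan}, the game is ergodic.

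Normalize $u_0=0$, and put $M_p=\max(0,\max_{q<p}u_q)$. Conditions~\eqref{e-c1}--\eqref{e-c3} say that $u_p\in[0,1]$ when $M_p=0$, and $u_p=1+M_p$ when $M_p>0$. Set $x_p=\max(0,1-u_p)$. Then $M_p>0$ exactly when $x_q<1$ for some $q<p$, and in that case $x_p=0$. Condition~\eqref{e-c4} reads $x_px_q=0$. Thus $u\mapsto x$ maps the normalized fixed points onto $Y$, with inverse given by the recursion $u_p=1-x_p+M_p$. Both maps are PL.
\end{proof}

\section{Algorithmic issues}\label{sec-algo}

In this section games are finite and have rational data. By~\cite[Section~6]{AGH15}, membership in $\F^-$ and the map $\Phi$ are computable in polynomial time. Running through the subsets of $S$, we obtain $L$, a maximal chain and $\mu(L)$ in polynomial time when $n$ is fixed. When $n$ varies, deciding whether $\ell=1$ is already coNP-complete~\cite{AGH15}.

Proposition~\ref{prop-fan} provides harmonic vectors whose entries are ordered in certain ways. The last paragraph of~\cite{AGH15} asks whether the following problem can be solved in polynomial time for $k\ge3$.

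\begin{problem}[\textbf{OrderType}]
Given the payment-free operator $F$ of a finite game and a partition $(K_1,\dots,K_k)$ of $S$, are there numbers $t_1<\dots<t_k$ such that $w=\sum_mt_m\unit_{K_m}$ is harmonic?
\end{problem}

\begin{theorem}\label{th-order}
For each fixed $k$, Problem \textbf{OrderType} is solvable in polynomial time. When $k$ is part of the input, it is NP-complete, even if \MIN\ has a single action in every state.
\end{theorem}

\begin{proof}
Whether $t\in\R^k$ is a solution depends only on the signs of the linear forms $P_i^{ab}w-w_i$ and $t_{m+1}-t_m$. If there are $\nu$ forms, they have $O(\nu^k)$ realizable sign vectors. These can be listed by introducing the forms one at a time and testing each extension by linear programming. This proves the first assertion. A sign vector is also a polynomial certificate, so the problem is in NP.

For hardness we start from one-in-three satisfiability without negations~\cite[Problem~LO4]{GJ79}. Given three-element subsets $G$ of $\{1,\dots,N\}$, one must select a set of indices containing exactly one element of each. Put $\delta=1/(12N)$ and $c_j=3j\delta$.

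We denote a state and the corresponding entry of $w$ by the same letter. The states $\bot$, $\top$, $y_j$ and $y_j'$, for $1\le j\le N$, are absorbing. Write $[s]=(1-s)\bot+s\top$. The other states are given by their harmonic equations:
\begin{gather*}
h^-=[\tfrac12-\tfrac\delta6],\qquad h=[\tfrac12],\qquad h^+=[\tfrac12+\tfrac\delta2],\qquad p_j=\tfrac12(y_j+y_j'),\\
q_j=\tfrac12\max\big(y_j+[1-c_j],\;y_j'+[c_j]\big),\qquad
z_G=\tfrac16\sum_{j\in G}\big(y_j+[1-c_j]\big).
\end{gather*}
Each right-hand side is a maximum of convex combinations of entries. We prescribe the order
\[
\bot<y_1<\dots<y_N<h^-<h<h^+<y_N'<\dots<y_1'<\top,
\]
with the ties $z_G=h^-$, $p_j=h$ and $q_j=h^+$.

We may normalize $\bot=0$ and $\top=1$. Put $d_j=y_j-c_j$. The tie $p_j=h$ means that $y_j'=1-y_j$. The tie $q_j=h^+$ then means that $|d_j|=\delta$. The tie $z_G=h^-$ means that $\sum_{j\in G}d_j=-\delta$, that is, exactly one $j\in G$ has $d_j=\delta$. For any signs $d_j=\pm\delta$, we have $0<y_1<\dots<y_N\le1/3$, so all the strict inequalities hold. The two instances are therefore equivalent.
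\end{proof}

\section{Example}\label{sec-example}

For $p,q\in(0,1)$, consider
\[
F(x)=\begin{pmatrix}
x_1\wedge(x_2\vee x_3)\\
x_2\wedge(x_1\vee x_3)\\
x_3\wedge(x_1\vee x_2)\\
\big(x_4\vee(px_1+(1-p)x_2)\big)\wedge\big(qx_1+(1-q)x_2\big)
\end{pmatrix}.
\]
In each of the first three states, \MIN\ either stays or lets \MAX\ move to one of the other two. The digraph of transitions has the single final class $\{1,2,3\}$.

\subsection{Decomposing the game}

Every nonempty subset of $\{1,2,3\}$ is a dominion of \MIN, and those with at least two elements are dominions of \MAX. For either player, the remaining dominions are obtained by adding state $4$ to a dominion that contains $1$ and $2$. Hence
\[
L=\big\{\emptyset,\{2,3\},\{1,3\},\{1,2,4\},S\big\},\qquad\mu(L)=2.
\]
There are three maximal chains, and they give different decompositions. The chain through $\{1,2,4\}$ has classes $\{1,2,4\}$ and $\{3\}$. For $g+F$ with $g_1\le g_2$, a solution in Corollary~\ref{cor-blocks} is given by $\lambda_1=g_1$, $\lambda_2=g_3$ and $(u_1,u_2,u_3)=(0,g_2-g_1,0)$. The last equation can then be solved for $u_4$, since $u_4\mapsto[F(u)]_4-u_4$ is onto.

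\subsection{Harmonic vectors and degree}

The complex $\Delta$ consists of three points. For $p\le q$, the set $\W^\circ$ consists of $(1,1,0,1)$, of $(0,1,1,1-q)$, and of the vectors $(1,0,1,s)$ with $p\le s\le q$. It collapses onto three points, as Theorem~\ref{th-harmonic} predicts. Its dimension is $0$ for $p=q$ and $1$ for $p<q$. So the support determines neither the dimension nor the homeomorphism type of $\W^\circ$.

Take $p=q$ and $\beta>1$, and suppose that $g_1,g_2,g_3$ are distinct. In the region $u_i\le u_j\le u_k$, where $\{i,j,k\}=\{1,2,3\}$, the equation $u=g+\beta F(u)$ gives
\[
u_i=-\frac{g_i}{\beta-1},\qquad u_j=-\frac{g_j}{\beta-1},\qquad u_k=u_j+g_k-g_j,
\]
and determines $u_4$. This point lies in the region exactly when $g_j$ is the least of $g_1,g_2,g_3$. There are thus exactly two solutions, and the bound of Corollary~\ref{cor-discount} is attained.

\section{Summary and discussion of the main results}

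Corollary~\ref{cor-blocks} and Theorems~\ref{th-index}, \ref{th-harmonic} and~\ref{th-bias} give the following counterpart of Theorem~\ref{th-markov}, point by point.

\begin{theorem}[Ergodic decomposition of zero-sum games]\label{th-summary}
Let $T$ be a Shapley operator on $\R^n$, with Galois lattice $L$.
\begin{enumerate}
\item Let $S_1,\dots,S_\ell$ be the blocks of a maximal chain of $L$. For every $g\in\R^n$, the equation $g+T(u)=u+\sum_k\lambda_k\unit_{S_k}$ has a solution $(\lambda_1,\dots,\lambda_\ell,u)$.
\end{enumerate}
Suppose that $T$ is given by~\eqref{e-shapley} with bounded payments, and let $F$ be its recession function.
\begin{enumerate}\setcounter{enumi}{1}
\item For $\beta$ slightly greater than $1$, the map $\id-\beta F$ has degree $\mu(L)$.
\end{enumerate}
Suppose in addition that the action spaces are finite.
\begin{enumerate}\setcounter{enumi}{2}
\item If the game is not ergodic, the harmonic vectors with minimum $0$ and maximum $1$ form a polyhedron that collapses onto a copy of the order complex of $L$.
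\item If the game is ergodic, its bias space is a collapsible polyhedron. Up to PL homeomorphism, all collapsible polyhedra arise in this way.
\end{enumerate}
\end{theorem}

The two-player decomposition differs from that of a Markov chain in several respects. It is not unique, as Section~\ref{sec-example} shows. The constants $\lambda_k$ need not be unique, nor equal to the mean payoffs of the original game. The number $\ell$ is optimal for Markov chains and in Section~\ref{sec-example}, but not for every game. For instance, the lattice of $F(x)=(x_1,\,x_1\vee x_2,\,x_2\vee x_3)$ is a chain with $\ell=3$, although for $g+F$ one constant on $\{1\}$ and one on $\{2,3\}$ always suffice. We leave open the problem of finding, from the dominions alone, the least number of constants that works for all games having these dominions.

\end{document}
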